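# Coverage error of Bayesian Peaks-Over-Threshold intervals: the exact rate for extreme value indices between −1/2 and −1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible intervals computed from $k$ threshold excesses are known to reach their nominal coverage asymptotically when the extreme value index $\gamma_0$ exceeds $-1/2$ and the bias is negligible. In regular parametric models, the coverage error of an equal-tailed interval is $O(1/k)$. We show that this rate fails for $-1/2<\gamma_0<-1/3$, and we find the one that replaces it. We assume a smooth prior on the shape, the prior $1/\sigma$ on the scale, a tail density close to a Generalised Pareto one, and a threshold high enough for the bias to be of smaller order than the error under study. Equal-tailed intervals for $\gamma_0$, and for sufficiently extreme quantiles, then undercover by
$$(K+o(1))\,k^{-(1+\gamma_0)/(2|\gamma_0|)}\log k .$$
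The constant $K$ is explicit, strictly positive and independent of the shape prior. For $-1/3\le\gamma_0<0$ the error is $O(k^{-1+\varepsilon})$ for every $\varepsilon>0$. Both results follow from an expansion for one-sided credible limits. Its first term is that of Welch and Peers, even when the score has no third moment.

## 1 Introduction

### 1.1 The model and the difficulty

The Peaks-Over-Threshold (POT) method fits a Generalised Pareto (GP) distribution to the $k$ excesses over a high order statistic. Its main targets are the extreme value index $\gamma_0$ and quantiles beyond the range of the data. Dombry, Padoan and Rizzelli (2023) gave Bayesian POT inference a frequentist basis. For $\gamma_0>-1/2$, under a second-order condition with vanishing bias, they obtain a Bernstein–von Mises theorem and coverage $1-\alpha+o(1)$ for equal-tailed intervals for both targets. We ask how far this $o(1)$ can be improved.

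In regular models the answer is classical. One-sided limits have an error of order $k^{-1/2}$, which a probability matching prior reduces to $O(1/k)$. Equal-tailed intervals have error $O(1/k)$ for any smooth prior (Welch and Peers, 1963; Peers, 1965; Datta and Mukerjee, 2004). This theory uses higher moments of the score. When $\gamma_0<0$, the GP score has finite moments only of order less than $-1/\gamma_0$ (Smith, 1985). For $-1/2<\gamma_0\le-1/3$ the Fisher information is therefore finite, but the first Edgeworth correction for the score is undefined.

Related work does not settle this case. The coverage results of Carl, Padoan and Rizzelli (2025) for time series are of first order. Ho (2010) derives a matching prior for GP quantiles from the regular theory, and Belzile and Davison (2022) study higher-order likelihood methods numerically. Ghosal (1999) treats matching in non-regular models whose densities have jumps. Hall and Wang (2005) obtain limit laws for endpoint estimators based on a prior-modified likelihood. We know of no earlier result giving the exact order of the coverage error in this range.

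### 1.2 Aims and contributions

We consider $-1/2<\gamma_0<0$ and priors $\pi_{\rm sh}(\gamma)/\sigma$, with $\pi_{\rm sh}$ smooth near $\gamma_0$. These include the uniform, maximal data information and Jeffreys priors. We impose a condition on the tail density and an upper bound on $k$, and for quantiles an upper bound on the exceedance probability. Under these conditions we prove three results.

1. For $\gamma_0<-1/3$, equal-tailed intervals undercover by an amount of exact order $k^{-(1+\gamma_0)/(2|\gamma_0|)}\log k$. At $\gamma_0=-0.4$ this is $k^{-3/4}\log k$. No prior in the class changes the leading constant.
2. The boundary $-1/3$ is sharp: for $-1/3\le\gamma_0<0$ the error is $O(k^{-1+\varepsilon})$ for every $\varepsilon>0$.
3. The Welch–Peers formula for one-sided limits holds throughout $(-1/2,0)$. For $\gamma_0<-1/3$, matching priors reduce the one-sided error to the order in item 1, and no prior in the class does better in both tails.

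The proof does not use Edgeworth expansions. It starts from the coverage averaged over nearby parameter values, an idea due to Stein (1985) and Woodroofe (1986); see also Bickel and Ghosh (1990). We then show that, up to a negligible error, every derivative of the coverage in the true shape is bounded by a power of $\log k$. This lets us recover pointwise coverage from the averages. That step uses the conditioning argument of Pitman (1939). It also varies the parameter with the probability integral transforms held fixed, as in Fraser, Reid and Wu (1999).

### 1.3 Workflow

Section 2 gives the conditions, defines the constant in the new error term and states the results. The proofs are in the Supplement that follows.

## 2 Coverage in the Peaks-Over-Threshold approach

### 2.1 Background

Let $Y_1,\dots,Y_n$ be independent with distribution $F_0$ and order statistics $Y_{1,n}\le\dots\le Y_{n,n}$. Let $k\to\infty$ with $k/n\to0$. For $\vartheta=(\gamma,\sigma)\in\Theta=(-1/2,\infty)\times(0,\infty)$, the GP distribution is
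$$H_\vartheta(z)=1-(1+\gamma z/\sigma)_+^{-1/\gamma},\qquad z\ge0,$$
with the usual interpretation at $\gamma=0$. Its density is $h_\vartheta$. The posterior is
$$\Pi_n(d\vartheta)\propto\prod_{i=1}^k h_\vartheta(Y_{n-i+1,n}-Y_{n-k,n})\;\pi_{\rm sh}(\gamma)\,d\gamma\,\frac{d\sigma}{\sigma}.$$
We study two targets $\psi_0$.

- **Shape.** Here $\psi_0=\gamma_0$, and $\widehat\psi_n(\tau)$ is the posterior $\tau$-quantile of $\gamma$.
- **Quantile.** Here $\psi_0=F_0^{\leftarrow}(1-p)$, and $\widehat\psi_n(\tau)$ is the posterior $\tau$-quantile of $Y_{n-k,n}+H_\vartheta^{\leftarrow}(1-np/k)$. We allow $p=0$, which gives the endpoint.

Throughout, $-1/2<\gamma_0<0$ and
$$a_0=-1/\gamma_0,\qquad r_k=k^{-\min\{(a_0-1)/2,\,1\}} .$$

**Condition 1.**

(a) $F_0$ has a finite endpoint $y^\star$. Near $y^\star$ it has a density
$$f_0(y)=C_0(y^\star-y)^{a_0-1}\{1+O((y^\star-y)^{a_0|\rho|})\}$$
for some $C_0>0$ and $\rho<0$.

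(b) $\sqrt k\,(k/n)^{|\rho|}=O(r_k)$.

(c) For the quantile target, $(np/k)^{2/a_0}=O(r_k)$.

Part (a) is the $\delta$-neighbourhood condition of Falk, Hüsler and Reiss (2011). If $\gamma_0<-1/3$, part (c) holds whenever $p=O(1/(n\sqrt k))$. If $\gamma_0\le-0.4$, it also holds for $p=1/n$.

**Condition 2.** The function $\pi_{\rm sh}$ does not depend on $n$. It is integrable on $(-1/2,0)$, bounded on $(0,\infty)$, and positive and infinitely differentiable near $\gamma_0$.

### 2.2 The boundary correction

Let $\varphi$ be the standard normal density and $\varphi_\tau$ its value at the normal $\tau$-quantile. The letter $N$ denotes a standard normal variable, independent of the other variables in the same expression. For an integrable variable $X$, define its minimal quantile loss
$$D_\tau(X)=\min_{z\in\mathbb R}\mathbb E\big[(X-z)(\tau-\mathbf 1\{X\le z\})\big].$$
For $a>2$, put
$$I=\frac{a}{(a-2)(a-1)^2},\qquad \eta=a^{3/2}(a-2)^{1/2},\qquad \varsigma=\sqrt{1+c^2},$$
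where $c=\{a(a-2)\}^{-1/2}$ for the shape target and $c=0$ for the quantile target.

For $m\in\mathbb R$, let $X_m$ have density proportional to $x^{a-1}\varphi(x-m)$ on $(0,\infty)$. This law will describe the rescaled posterior of the endpoint when one observation lies at distance of order $k^{-1/2}$ from it. Set $d_\tau(m)=D_\tau(X_m+cN)$ and, for $2<a<3$,
$$J_\tau(a)=\int_0^\infty x^{a-1}\Big\{\mathbb E\,d_\tau(x+N)-\varphi_\tau\varsigma+\frac{(a-1)\varphi_\tau}{2\varsigma x^2}\Big\}dx .$$

**Proposition 2.1.** *Let $2<a<3$. For both targets and every $\tau\in(0,1)$, the integral converges absolutely. If $\tau<1/2$, then $J_{1-\tau}(a)>J_\tau(a)$.*

### 2.3 Asymptotic theory of the coverage probability

Define
$$T_{\rm sh}=\frac{\{(1+\gamma)\pi_{\rm sh}(\gamma)\}'}{\pi_{\rm sh}(\gamma)}\bigg|_{\gamma_0},\qquad T_{\rm qu}=\frac{\{\sqrt{1+2\gamma}\,\pi_{\rm sh}(\gamma)\}'}{\pi_{\rm sh}(\gamma)}\bigg|_{\gamma_0},\qquad \kappa=\tfrac12\,a\,\eta\, I^{-a/2}\Big|_{a=a_0}.$$
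We write $T$ for $T_{\rm sh}$ or $T_{\rm qu}$, according to the target.

**Theorem 2.2.** *Assume Conditions 1 and 2. Fix either target and $\tau\in(0,1)$.*

- *If $-1/2<\gamma_0<-1/3$, then*
$$\mathbb P\{\psi_0\le\widehat\psi_n(\tau)\}=\tau+\frac{\varphi_\tau T}{\sqrt k}-\kappa J_\tau(a_0)\,r_k\log k+O(r_k).$$
- *If $-1/3\le\gamma_0<0$, then for every $\varepsilon>0$,*
$$\mathbb P\{\psi_0\le\widehat\psi_n(\tau)\}=\tau+\frac{\varphi_\tau T}{\sqrt k}+O(k^{-1+\varepsilon}).$$

*The same expansions hold for $\mathbb P\{\psi_0<\widehat\psi_n(\tau)\}$.*

**Corollary 2.3 (Equal-tailed intervals).** *Assume Conditions 1 and 2. Fix either target and $\alpha\in(0,1)$. If $\gamma_0<-1/3$, then*
$$\mathbb P\{\widehat\psi_n(\alpha/2)<\psi_0<\widehat\psi_n(1-\alpha/2)\}=1-\alpha-K\,r_k\log k+O(r_k),$$
*where $K=\kappa\{J_{1-\alpha/2}(a_0)-J_{\alpha/2}(a_0)\}$ is strictly positive and does not depend on $\pi_{\rm sh}$. If $-1/3\le\gamma_0<0$, the coverage is $1-\alpha+O(k^{-1+\varepsilon})$ for every $\varepsilon>0$.*

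**Corollary 2.4 (Limits of probability matching).** *Assume Conditions 1 and 2, and let $\gamma_0<-1/3$.*

- *(Lower bound) The larger of the absolute one-sided errors at levels $\alpha/2$ and $1-\alpha/2$ is at least $(K/2+o(1))\,r_k\log k$.*
- *(Attainment) The one-sided error at each fixed level is $O(r_k\log k)$ if $\pi_{\rm sh}(\gamma)=(1+\gamma)^{-1}$ for the shape target, or $\pi_{\rm sh}(\gamma)=(1+2\gamma)^{-1/2}$ for the quantile target.*
- *(No joint matching) For every prior in the class, at least one of the two targets has one-sided error of exact order $k^{-1/2}$.*

**Example (Non-informative priors).** For the three standard choices, the one-sided error has exact order $k^{-1/2}$ for both targets. The Jeffreys upper limits undercover.

| Prior | $\pi_{\rm sh}(\gamma)$ | $T_{\rm sh}$ | $T_{\rm qu}$ |
|---|---|---|---|
| Uniform | $1$ | $1$ | $(1+2\gamma_0)^{-1/2}$ |
| Maximal data information | $e^{-\gamma}$ | $-\gamma_0$ | $-2\gamma_0(1+2\gamma_0)^{-1/2}$ |
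| Jeffreys | $(1+\gamma)^{-1}(1+2\gamma)^{-1/2}$ | $-\frac{1+\gamma_0}{1+2\gamma_0}$ | $-\frac{\sqrt{1+2\gamma_0}}{1+\gamma_0}$ |

**Remark 2.5.** Take $F_0(y)=\exp\{-(-y)^{a_0}\}$ for $y<0$, with $2<a_0<3$, $k=\lfloor n^{1/3}\rfloor$ and $p=n^{-2}$. This example satisfies Condition 1 and the assumptions of Dombry, Padoan and Rizzelli (2023, Section 2.3). Hence the $o(1)$ in their coverage statements for the shape and for extreme quantiles cannot be replaced by $o(r_k\log k)$.

**Remark 2.6.** The proof explains the logarithm. Observations close to the endpoint add a term of order $k^{1-a/2}$ to the expected rescaled posterior loss. The coverage error is $k^{-1/2}$ times a weighted derivative of this loss in $a$, and differentiating the exponent produces $\log k$.

**Remark 2.7.** The lower bound concerns credible limits, not arbitrary confidence procedures. We do not treat data-dependent priors, $\gamma_0\ge0$ or covariates.

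## Supplement: proofs

### S.1 Proof of Proposition 2.1

We use two elementary facts.

**(D1)** $D_\tau$ is translation invariant, positively homogeneous and 1-Lipschitz for the Wasserstein distance $W_1$. Also $D_\tau(N)=\varphi_\tau$. If $X$ has a continuous law with quantile function $Q$, then
$$D_\tau(X)=-\operatorname{Cov}(X,\mathbf 1\{X\le Q(\tau)\})=\int_0^\tau\{\mathbb EX-Q(v)\}\,dv .$$

**(D2)** If two log-densities on an interval of length $l$ differ by a constant plus a function bounded by $\epsilon$, the two laws are at $W_1$-distance $O(l\epsilon)$. Adding $cN$ to both variables does not increase this distance.

*Convergence.* The log-density of $X_m$ has second derivative at most $-1$. Its mode is
$$\hat x=\tfrac12\{m+\sqrt{m^2+4(a-1)}\}\in[m_+,\,m_++\sqrt{a-1}].$$
Hence $|X_m-\hat x|$ is stochastically smaller than $|N|$, and $d_\tau$ is bounded.

For large $m$, restrict to $|x-m|\le\log m$ and expand $(a-1)\log x$ to second order at $m$. By (D2), $X_m$ is within $O(m^{-3}\log^4m)$ of a normal law with precision $1+(a-1)/m^2$. Thus
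$$d_\tau(m)=\varphi_\tau\varsigma-\frac{(a-1)\varphi_\tau}{2\varsigma m^2}+O(m^{-3}\log^4m).$$
The integrand of $J_\tau$ is therefore $O(x^{a-4}\log^4x)$ at infinity. It is $O(x^{a-3})$ at zero. Both bounds are integrable when $2<a<3$.

*The third derivative of the log-density.* Let $e^{\Psi}$ be the density of $X_m+cN$. It is log-concave, and we claim that $\Psi'''>0$. For $c=0$ this is immediate.

Next, $X_m$ has a positive third central moment. Write $\mu$ for its mean, $\mu_2,\mu_3$ for its central moments and $\Psi_0$ for its log-density. The polynomial
$$P(x)=(x-\mu)^2-(\mu_3/\mu_2)(x-\mu)-\mu_2$$
is orthogonal to affine functions, so it has two roots in $(0,\infty)$. The function $\Psi_0'$ is strictly convex. Subtracting its affine interpolant at these roots leaves a function with the sign of $P$. Integration by parts then gives
$$0<\mathbb E[P(X_m)\Psi_0'(X_m)]=-\mathbb EP'(X_m)=\mu_3/\mu_2 .$$

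For $c>0$,
$$e^{\Psi(z)}\propto e^{-z^2/(2c^2)}\int_0^\infty x^{a-1}\exp\{-(1+c^{-2})x^2/2+(m+z/c^2)x\}\,dx .$$
So $c^6\Psi'''(z)$ is the third central moment of a positive multiple of some $X_{m'}$. This proves the claim.

*The sign.* Let $Q$ be the quantile function of $X=X_m+cN$, and put $U(v)=e^{\Psi(Q(v))}$. Then $U$ vanishes at $0$ and $1$, and $U''=\Psi''(Q)/U$. The function $U(v)-U(1-v)$ vanishes at $0$ and $1/2$. At a nonpositive interior minimum on $[0,1/2]$, its second derivative would be
$$\frac{\Psi''(Q(v))}{U(v)}-\frac{\Psi''(Q(1-v))}{U(1-v)}<0,$$
because $\Psi''(Q(v))<\Psi''(Q(1-v))\le0$. This is impossible, so $U(v)>U(1-v)$ on $(0,1/2)$.

Since $Q'=1/U$, the function $Q(v)+Q(1-v)-2\mathbb EX$ is strictly decreasing on $(0,1/2)$. Its integral over that interval is zero, so its integral over $(0,\tau)$ is positive. By (D1), the latter equals $d_{1-\tau}(m)-d_\tau(m)$. As $\varphi_{1-\tau}=\varphi_\tau$, we conclude that $J_{1-\tau}>J_\tau$. ∎

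### S.2 Reduction to GP samples

For $\gamma<0$ use the coordinates $b=-1/\gamma$ and $\omega=-\sigma/\gamma$. The log-likelihood of excesses $Z_1,\dots,Z_k$ is
$$\ell(b,\omega)=k\log b-kb\log\omega+(b-1)\sum_i\log(\omega-Z_i).$$
The prior is $\varpi(b)\,db\,d\omega/\omega$, with $\varpi(b)=\pi_{\rm sh}(-1/b)/b^2$. Put $s=np/k$, and let $\psi(b,\omega)$ be $-1/b$ or $\omega(1-s^{1/b})$, according to the target.

Let $P_{a,\omega}$ be the law of a GP sample of size $k$ with parameters $(a,\omega)$, and let $P_a=P_{a,1}$. Thus $a$ generates the data, while $b$ is the variable of the posterior $\Pi$. Write $\widehat\psi$ for the posterior $\tau$-quantile of $\psi$, and set
$$C_k(a)=P_a\{\psi(a,1)\le\widehat\psi\},\qquad L=\log k .$$
The arguments below are unchanged if the inequality defining $C_k$ is strict.

The posterior is proper for $k\ge3$ positive excesses; compare Northrop and Attalides (2016). This follows from
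$$zh_\vartheta(z)\le\frac1{1\vee\gamma},\qquad \int_0^\infty zh_\vartheta(z)\,\frac{d\sigma}\sigma=1. \tag{1}$$

**Lemma S.1.** $\mathbb P\{\psi_0\le\widehat\psi_n(\tau)\}=C_k(a_0)+O(r_k)$.

*Proof.* Write $a=a_0$ and $\beta_n=(k/n)^{|\rho|}$. Represent $Y_{n-k,n}$ as $F_0^{\leftarrow}(1-B)$, where $B$ is the $(k+1)$th smallest of $n$ uniform variables. Put $\xi=nB/k-1$. Then $\mathbb E\xi$ and $\mathbb E\xi^2$ are $O(1/k)$, and $|\xi|\le L/\sqrt k$ with probability $1-O(k^{-4})$. We restrict to this event.

Divide the excesses by $y^\star-Y_{n-k,n}$. Given $B$, they are the order statistics of an independent sample whose density is $1+O(\beta_n)$ times the GP density with parameters $(a,1)$. By the Hellinger bound for product measures, their law is within $O(\sqrt k\beta_n)=O(r_k)$ of that under $P_a$ in total variation. Scale invariance settles the shape target.

For the quantile target, Condition 1(a) gives
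$$\frac{\psi_0-Y_{n-k,n}}{y^\star-Y_{n-k,n}}=1-(p/B)^{1/a}\{1+O(\beta_n)\}=\frac{\psi(a,1)}{\Omega}.$$
Here $\Omega$ is a function of $B$, with
$$\Omega-1=-\frac{s^{1/a}\,\xi}{a(1-s^{1/a})}+O\{s^{1/a}(\xi^2+\beta_n)\}.$$
By scale equivariance, the coverage is $\mathbb E P_{a,\Omega}(S)+O(r_k)$, where $S=\{\psi(a,1)\le\widehat\psi\}$.

Since $a>2$, the joint density $e^\ell$ has an absolutely continuous derivative in $\omega$. Its second derivative is $e^\ell\{(\partial_\omega\ell)^2+\partial_\omega^2\ell\}$. The score is centred and $(\omega-Z_i)^{-2}$ is integrable. Near $\omega=1$, the first two derivatives of $P_{a,\omega}(S)$ are therefore $O(\sqrt k)$ and $O(k)$. Replacing $\Omega$ by $1$ costs
$$O\{\sqrt k\,|\mathbb E(\Omega-1)|+k\,\mathbb E(\Omega-1)^2\}=O(s^{2/a}+k^{-1}+\sqrt k\beta_n)=O(r_k).\qquad∎$$

The next identity is Pitman's argument.

**Lemma S.2.** *Let $\mu$ be $\pi_{\rm sh}(\gamma)d\gamma$ or a point mass, and let $\Pi^\mu$ be the posterior under $\mu(d\gamma)d\sigma/\sigma$. Let $F(\vartheta,Z)\ge0$ be invariant under joint rescaling of $\sigma$ and $Z$. With $\mathbb E_\gamma$ denoting GP sampling with shape $\gamma$ and any fixed scale,*
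$$\int\mathbb E_\gamma F(\vartheta,Z)\,\mu(d\gamma)=\int\mathbb E_\gamma\Big[\int F(\cdot,Z)\,d\Pi^\mu\Big]\mu(d\gamma).$$

*Proof.* $F$ depends only on $\gamma$, $r=\max_iZ_i/\sigma$ and $e=Z/\max_iZ_i$. Given $e$, both the joint sampling law of $(\gamma,r)$ and its posterior law are proportional to $r^{k-1}\prod_ih_{(\gamma,1)}(re_i)\,dr\,\mu(d\gamma)$. ∎

### S.3 The local posterior

Put $R=L^2$ and $\mathcal A=\{a:|a-a_0|\le L^{-2}\}$. Realise all the laws $P_a$ from one ordered uniform sample $V_1<\dots<V_k$, by taking $Z_i=1-V_i^{1/a}$. Set
$$x_i=\sqrt k\,V_i^{1/a},\qquad \Gamma=-\sum_i\log V_i,\qquad t=\sqrt k(b-a),\qquad u=\sqrt k(\omega-1).$$
Let $\mathcal E$ be the event that $V_1\ge k^{-3}$ and
$$|\#\{i:V_i\le v\}-kv|\le e(v):=L\sqrt{kv}+L^2\quad\text{for all }v\in[0,1].$$
Bernstein's inequality on the grid $\{j/k\}$ gives $\mathbb P(\mathcal E^c)=O(k^{-2})$. On $\mathcal E$, integration by parts shows that, for smooth $F$,
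$$\Big|\sum_{V_i>v}F(V_i)-k\int_v^1F\Big|\le|F(v)|e(v)+\int_v^1|F'|\,e. \tag{2}$$
In particular, $\Gamma=k+O(L\sqrt k)$ on $\mathcal E$. On the same event, $x_i(a)/x_i(a_0)\to1$ uniformly in $i$ and $a\in\mathcal A$.

We write $\widetilde O(x)$ for a quantity bounded by $CL^Cx$, uniformly in $a\in\mathcal A$, in samples from $\mathcal E$ and in the local variables. A function is *tame* if it and each of its partial derivatives are $\widetilde O(1)$. The constants may depend on the order of the derivative.

**Lemma S.3.** *Uniformly in $a\in\mathcal A$, with $P_a$-probability $1-O(k^{-2})$, both $\Pi$ and $\Pi(\cdot\mid b=a)$ give mass $1-O(k^{-2})$ to*
$$\{|t|\le R,\ |u|\le R,\ x_1+u\ge k^{-3}\}.$$

*Proof.* Let $H$ be the true distribution function. Let $S$ be the event that the empirical distribution function is within $L/\sqrt k$ of $H$ in supremum norm. The Dvoretzky–Kiefer–Wolfowitz inequality gives $P_a(S^c)\le2e^{-2L^2}$.

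The median and upper quartile determine $\vartheta$ smoothly, since their ratio is $1+2^\gamma$. So $\|H_\vartheta-H\|_\infty>2L/\sqrt k$ on the complement $\mathcal O$ of $\{|t|\vee|u|\le R\}$ in $\Theta$. Consequently $P_\vartheta(S)\le2e^{-2L^2}$ on $\mathcal O$.

On $S$, at least six observations lie in $[1/4,1/2]$. Hence also $P_\vartheta(S)\le k^6m_\vartheta^6$, where $m_\vartheta=H_\vartheta(1/2)-H_\vartheta(1/4)$. By (1), $\int m_\vartheta^3\,d\sigma/\sigma\le(1\vee\gamma)^{-2}$. Taking the geometric mean of the two bounds, and writing $\pi$ for the prior,
$$\mathbb E_a\Big[\mathbf 1_S\int_{\mathcal O}e^{\ell-\ell(a,1)}d\pi\Big]\le\int_{\mathcal O}P_\vartheta(S)\,d\pi=O(k^3e^{-L^2}).$$
On $\mathcal E$, the likelihood ratio is bounded below when $|b-a|\le k^{-2}$ and $1\le\omega\le1+k^{-2}$. The normalising integral is thus at least a constant times $k^{-4}$. Markov's inequality gives the required bound on $\Pi(\mathcal O)$.

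For fixed $b$, the posterior density times $\omega^{kb+1}$ is increasing in $\omega$. For $|t|\le R$, the strip $\omega-\max Z_i<k^{-7/2}$ therefore has $O(k^{-5/2})$ times the mass of the strip $\omega-\max Z_i<1/k$. This handles the last restriction. The same proof applies with $b$ fixed at $a$. ∎

When the sample maximum is close to the endpoint, we measure $\omega$ from that maximum. This keeps the singularity of the likelihood fixed as $a$ varies. Define
$$\chi=\mathbf 1\{x_1(a_0)\le4R\},\qquad y=u+\chi x_1(a),\qquad \mathcal Y=\begin{cases}[-R,R],&\chi=0,\\ [k^{-3},6R],&\chi=1.\end{cases}$$
Let $q(t,y;a)$ be the posterior density conditioned on the box $[-L^3,L^3]\times\mathcal Y$. The box does not depend on $a$, and on $\mathcal E$ it contains the set in Lemma S.3. Let $q_0(y;a)$ be the corresponding conditional density given $t=0$. Finally, put
$$A=\frac{k-\Gamma}{a\sqrt k},\qquad \beta=\frac{a^2}{a-1},\qquad c_0=a+\frac{a^2}{(a-1)^2},$$
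$$G(u)=\sum_i\log(1+u/x_i)-\frac{a\sqrt k\,u}{a-1},\qquad f(u)=(a-1)G(u)+\beta Au+\tfrac12c_0u^2 .$$
Note that $I=a(a-1)/(a-2)-c_0$ and $\eta=\beta/\sqrt I$.

**Lemma S.4.** *On $\mathcal E$, for large $k$:*

1. *Every derivative of $\log q$ or $\log q_0$ with $l$ differentiations in $y$ is $\widetilde O(1)$ if $\chi=0$, and $\widetilde O(1+y^{-l})$ if $\chi=1$.*
2. *Both $q$ and $q_0$ are $\widetilde O(1)$.*
3. *For fixed $\epsilon>0$, each marginal density of $q$ has reciprocal $\widetilde O(1)$ between its $\epsilon$- and $(1-\epsilon)$-quantiles.*
4. *Let $\bar u$ have density proportional to $e^f$ on $\mathcal Y-\chi x_1$. Under $q$, the law of $(t,u)$ is within $\widetilde O(k^{-1/2})$ in total variation of that of $(a^2A+\beta\bar u+aN,\ \bar u)$.*

*Proof.* With $g(x)=\log(1+x)-x$, direct calculation gives
$$\ell(b,\omega)-\ell(a,1)=k\,g\Big(\frac t{a\sqrt k}\Big)-kb\,g\Big(\frac u{\sqrt k}\Big)+tA+\frac{tu}{a-1}+(b-1)G(u). \tag{3}$$
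Each $a$-derivative of $x_i^{\pm1}$ is $\widetilde O(x_i^{\pm1})$. Thus $u$, the log-prior and all terms of (3) except the last are tame in $(a,t,y)$.

Let $v_k=(20R/\sqrt k)^{a_0}$ and $\nu=\#\{i:V_i\le v_k\}$. Since $kv_k\to0$, we have $\nu\le2L^2$. Write
$$G(u)=\sum_{i\le\nu}\{\log(x_i+u)-\log x_i\}+\sum_{i>\nu}g(u/x_i)+uG_1,\qquad G_1=\sum_{i>\nu}x_i^{-1}-\frac{a\sqrt k}{a-1}.$$
Apply (2) at $v_k$ to the functions $v^{-1/a}(\log v)^j$ and $v^{-2/a}$. Because $a>2$, this shows that $G_1$ is tame, that $G_1=O(L)$, and that $\sum_{i>\nu}x_i^{-2}=O(1)$. For $i>\nu$ we have $|u/x_i|\le1/3$, and every derivative of $g(u/x_i)$ is $\widetilde O(x_i^{-2})$. The second sum is therefore tame.

If $\chi=0$, the first sum is tame because $x_i+u\ge2R$. If $\chi=1$, then
$$x_i+u=y+(x_i-x_1),\qquad x_i-x_1=\sqrt k\int_{V_1}^{V_i}a^{-1}v^{1/a-1}dv .$$
Every $a$-derivative of $x_i-x_1$ is thus $\widetilde O(x_i-x_1)$. This gives the bounds in part 1 for $\log(x_i+u)$. Derivatives of the log-normalising constants are polynomials in expectations of products of $a$-derivatives already bounded. Part 1 follows.

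The only terms of $\log q$ whose $y$-derivative may fail to be $\widetilde O(1)$ are increasing in $y$. Each point of the box is therefore a corner of a square in the box, of side at least $L^{-C}$, on which $\log q$ falls by at most one. Integration over this square gives $q=\widetilde O(1)$. The same argument applies to $q_0$, proving part 2.

Expanding the first two terms of (3) and completing the square gives
$$\log q=\text{const}+f(u)-\frac{(t-a^2A-\beta u)^2}{2a^2}+\widetilde O(k^{-1/2}). \tag{4}$$
Since $a^2A+\beta u=O(L^2)$, the truncation at $|t|=L^3$ is negligible. This proves part 4.

Applying (2) at a small fixed $v$ gives $\sum_i(x_i+u)^{-2}\ge a/(a-2)-o(1)$. Hence
$$-f''(u)=(a-1)\sum_i(x_i+u)^{-2}-c_0\ge I/2. \tag{5}$$
By (4), $q$ is within a factor $1+o(1)$ of a log-concave density. Marginals of log-concave densities are log-concave. A unimodal density on an interval of length $l$ is at least $\epsilon/l$ between its $\epsilon$- and $(1-\epsilon)$-quantiles. This proves part 3. ∎

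### S.4 Smoothness of the coverage

We introduce a local coordinate $\zeta$ that is increasing in the target. For the shape, let $\zeta=t$. For the quantile, let
$$\zeta=y+\sqrt k\,\omega\,\frac{s^{1/a}-s^{1/b}}{1-s^{1/a}},\qquad\text{so that}\qquad \psi=(1-s^{1/a})\Big(1+\frac{\zeta-\chi x_1}{\sqrt k}\Big).$$
In this second case $\zeta$ is affine in $y$ and equals $y$ at $t=0$. Moreover, $\zeta-y$ and all its derivatives are $\widetilde O(r_k^{1/2})$. This follows from Condition 1(c), because $s^{1/b}|\log s|^j$ is increasing for small $s$.

Let $\zeta_\tau(a)$ be the $\tau$-quantile of $\zeta$ under $q$, and define
$$\mathcal R_k(a)=-\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{Cov}_q(t,\mathbf 1\{\zeta\le\zeta_\tau(a)\})\big].$$

**Lemma S.5.** *The function $\mathcal R_k$ is tame on $\mathcal A$. On $|a-a_0|\le L^{-2}/2$, the coverage $C_k$ equals a tame function plus $\widetilde O(k^{-2})$.*

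*Proof.* Let $\mathcal K(z,a)$ be the distribution function of $\zeta$ under $q$. Consider the region where $\tau/2\le\mathcal K\le(1+\tau)/2$. We claim that there $\mathcal K$ is tame and $1/\partial_z\mathcal K=\widetilde O(1)$.

For the shape target this follows directly from Lemma S.4. For the quantile target, $\zeta\le z$ means $y\le y(z,t,a)$, where $y(z,t,a)-z$ and its derivatives are $\widetilde O(r_k^{1/2})$. By part 2 of that lemma, $z$ and $y(z,t,a)$ stay at distance at least $L^{-C}$ from the ends of $\mathcal Y$. Parts 1 and 2 then show that $\mathcal K$ is tame and that $q(t,y(z,t,a);a)\ge q(t,z;a)/2$. Part 3 completes the claim.

Implicit differentiation now shows that $\zeta_\tau$ is tame. The same bounds hold with a factor $t$ under the integral, so $\mathcal R_k$ is tame. On the event of Lemma S.3, the local coordinate of $\widehat\psi$ is $\zeta_\tau+\widetilde O(k^{-2})$.

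*Quantile target.* Apply Lemma S.2 with a point mass, and then Lemmas S.3 and S.4:
$$C_k(a)=\mathbb E_a\,\Pi(\psi\le\widehat\psi\mid b=a)=\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{y\le\zeta_\tau(a)}q_0(y;a)\,dy\Big]+\widetilde O(k^{-2}).$$
The integral is tame, because $\zeta_\tau$ is tame and stays at least $L^{-C}$ from the ends of $\mathcal Y$.

*Shape target.* Let $\Gamma'$ be an independent copy of $\Gamma$. The vector $(-\log V_i/\Gamma)_i$ is independent of $\Gamma$, so $(V_i^{\Gamma'/\Gamma})_i$ is again an ordered uniform sample. Consequently the data $1-V_i^{1/a'}$, with $a'=a\Gamma/\Gamma'$, have law $P_a$.

With probability $1-O(k^{-2})$, the event $\mathcal E$ holds, $|a'-a|\le R/\sqrt k$, and the conclusion of Lemma S.3 holds for these data. The box centred at $a'$ then contains the set in that lemma. The posterior quantile of $b$ is therefore
$$a'+\{\zeta_\tau(a')+\widetilde O(k^{-2})\}/\sqrt k .$$
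The map $a'\mapsto a'+\zeta_\tau(a')/\sqrt k$ is increasing. Its inverse has the form $a\mapsto a+\upsilon(a)/\sqrt k$, with $\upsilon$ tame. Let $\Phi_k$ be the distribution function of $(\Gamma'-k)/\sqrt k$. Integrating over $\Gamma'$ gives
$$C_k(a)=\mathbb E\Big[\mathbf 1_{\mathcal E}\,\Phi_k\Big(\sqrt k\Big\{\frac{\Gamma/k}{1+\upsilon(a)/(a\sqrt k)}-1\Big\}\Big)\Big]+\widetilde O(k^{-2}).$$
The argument of $\Phi_k$ is tame. The characteristic function of $(\Gamma'-k)/\sqrt k$ has modulus $(1+\xi^2/k)^{-k/2}$, so each derivative of $\Phi_k$ is bounded uniformly for large $k$. ∎

### S.5 The expected posterior loss

**Lemma S.6.** *The following hold uniformly on $\mathcal A$. If $a_0\ge3$, then $\mathcal R_k=\eta\varphi_\tau\varsigma+\widetilde O(k^{-1/2})$. If $a_0<3$, there is $\delta>0$ such that*
$$\mathcal R_k(a)=\eta\big\{\varphi_\tau\varsigma+aI^{-a/2}J_\tau(a)\,k^{1-a/2}\big\}+O(k^{1-a/2-\delta}). \tag{6}$$
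*Moreover, $J_\tau$ is locally Lipschitz on $(2,3)$.*

*Proof.* Put $\mathcal D=D_\tau(\sqrt I\,\bar u+cN)$, computed given the data. For the quantile target, replacing $\zeta$ by $y$ changes the covariance by $\widetilde O(r_k^{1/2})$, by part 2 of Lemma S.4. For the shape target, note that $a/\eta=c$. Part 4 and (D1) then give, for both targets,
$$\mathcal R_k=\eta\,\mathbb E[\mathbf 1_{\mathcal E}\mathcal D]+\widetilde O(r_k^{1/2}).$$
Write $\theta=a/2-1$. If $a_0<3$, then $r_k^{1/2}\asymp k^{-\theta-(3-a)/4}$, so this error is admissible. We split the expectation at $x_1=M$. Take $M=30R$ if $a_0\ge3$, and otherwise $M=k^\epsilon$ for a small $\epsilon>0$.

*Step 1: $x_1>M$.* Here $\chi=\nu=0$, and
$$f(u)=f'(0)u-\tfrac12\hat Iu^2+\widetilde O\Big(\sum_ix_i^{-3}\Big),\qquad \hat I=(a-1)\sum_ix_i^{-2}-c_0 .$$
On $\mathcal E$ we have $f'(0)=O(L)$ and, by (5), $\hat I\ge I/2$. The truncation of the corresponding normal law to $[-R,R]$ is negligible. By (D1) and (D2),
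$$\begin{aligned}\mathcal D&=\varphi_\tau\sqrt{I/\hat I+c^2}+\widetilde O\Big(\sum_ix_i^{-3}\Big)\\&=\varphi_\tau\varsigma-\frac{\varphi_\tau(\hat I-I)}{2I\varsigma}+\widetilde O\Big((\hat I-I)^2+\sum_ix_i^{-3}\Big).\end{aligned} \tag{7}$$
Given $x_1>M$, the unordered values $x_i/\sqrt k$ are independent, with density proportional to $w^{a-1}$ on $(M/\sqrt k,1)$. Under this conditional law,
$$\mathbb E(\hat I-I)=-\frac{a(a-1)}{a-2}M^{a-2}k^{-\theta}+O(M^ak^{-a/2}),\qquad \operatorname{Var}\hat I\le C\,\mathbb E\sum_ix_i^{-3}.$$
The last expectation is $O(k^{-\theta}M^{a-3})$ if $a_0<3$, and $\widetilde O(k^{-1/2})$ otherwise. By Cauchy–Schwarz, restricting to $\mathcal E$ changes the mean of $\hat I-I$ by $O(1/k)$. Also $\mathbb P(x_1\le M)\le k^{-\theta}M^a$.

Since $\mathcal D=\widetilde O(1)$, these bounds prove the lemma for $a_0\ge3$. For $a_0<3$, (7) gives
$$\mathbb E[\mathbf 1_{\mathcal E}(\mathcal D-\varphi_\tau\varsigma);\,x_1>M]=ak^{-\theta}\Big\{\frac{(a-1)\varphi_\tau}{2I\varsigma}\int_0^Mx^{a-3}dx+\widetilde O(M^{a-3}+k^{-\theta}M^{2a})\Big\}. \tag{8}$$

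*Step 2: $x_1\le M$.* On $(0,M)$, the density of $x_1$ is $ak^{-\theta}x^{a-1}\{1+O(k^{-\theta}M^a)\}$. Given $x_1=x$, couple the remaining values $x_i/\sqrt k$ with independent variables $w_2,\dots,w_k$ of density $aw^{a-1}$ on $(0,1)$. The coupling fails with probability at most $k^{-\theta}M^a$. Set
$$\Delta=k^{-1/2}\sum_{i\ge2}\big\{(a-1)/w_i-a+\beta(1/a+\log w_i)\big\}.$$
The summands have mean zero and variance $I$. They and $w_i^{-1}$ have finite moments of any order $r\in(2,a)$.

The Berry–Esseen theorem bounds the Kolmogorov distance from $\Delta$ to $\sqrt IN$ by $O(k^{1-r/2})$. With Chebyshev's inequality, this gives a polynomially small $W_1$-distance. The von Bahr–Esseen inequality bounds the $(r/2)$th absolute moment of the centred average of the $w_i^{-2}$ by $O(k^{1-r/2})$. Both results are in Petrov (1995).

Hence there are $\delta_1>0$, independent of $\epsilon$, and a coupling under which, with probability $1-O(k^{-\delta_1})$,
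$$\min_i\sqrt k\,w_i\ge k^{\delta_1},\qquad |N|\le L,\qquad \Big|\frac1k\sum_iw_i^{-2}-\frac a{a-2}\Big|+|\Delta-\sqrt IN|\le k^{-\delta_1}.$$
When these bounds and $\mathcal E$ hold and the first coupling succeeds, expanding all logarithms except the first yields
$$f(u)=\text{const}+(a-1)\log(x+u)+\sqrt INu-\tfrac12Iu^2+\widetilde O(k^{-\delta_1}).$$
Without the error term and the truncation, $\sqrt I(x+\bar u)$ has the law of $X_m$, with $m=\sqrt Ix+N$.

The truncation costs $\widetilde O(k^{-3})$ in $W_1$. Indeed, the tail bound in S.1 controls $|u|>R$. The density of $X_m$ increases up to its mode, which is at least a constant times $1/L$; this controls $x+u<k^{-3}$. Thus $\mathcal D=d_\tau(\sqrt Ix+N)+\widetilde O(k^{-\delta_1})$ on the stated event. Integrating over $x$,
$$\begin{aligned}\mathbb E[\mathbf 1_{\mathcal E}(\mathcal D-\varphi_\tau\varsigma);\,x_1\le M]=ak^{-\theta}\Big\{&\int_0^Mx^{a-1}\big(\mathbb E\,d_\tau(\sqrt Ix+N)-\varphi_\tau\varsigma\big)dx\\&+\widetilde O(k^{-\delta_1}M^a+k^{-\theta}M^{2a})\Big\}.\end{aligned} \tag{9}$$

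Add (8) and (9), and change variables from $x$ to $\sqrt Ix$. By S.1, the omitted tail of $J_\tau$ is $\widetilde O(M^{a-3})$. A sufficiently small $\epsilon$ gives (6).

*Step 3: Lipschitz continuity.* The function $J_\tau$ does not involve the prior or $s$, so take $\pi_{\rm sh}=1$ and $s=0$. All the preceding bounds are then uniform for $a_0$ in compact subsets of $(2,3)$.

By (6) and Lemma S.5, $J_\tau$ is within $O(k^{-\delta})$ on $\mathcal A$ of a smooth function whose derivatives of every fixed order are $O(k)$. Hence $J_\tau$ is continuous, and its $j$th differences with step $\lambda\le L^{-2}/j$ are $O(k^{-\delta}+k\lambda^j)$. Choose $k=\lceil\lambda^{-2/\delta}\rceil$ and $j\ge2+2/\delta$. The differences are then $O(\lambda^2)$. By Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2), a continuous function on a compact interval with this property is Lipschitz. ∎

### S.6 Proofs of the main results

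*Proof of Theorem 2.2.* By Lemma S.1, it suffices to expand $C_k(a_0)$. Let $\lambda=k^{-\epsilon}$ for a small $\epsilon>0$, and fix an integer $j\ge2/\epsilon$. Take a smooth function $w_0$, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,j-1$. Put $w(a)=\lambda^{-1}w_0((a-a_0)/\lambda)$. Lemma S.5 and Taylor's formula give
$$\int w\varpi\,(C_k-\tau)\,da=\varpi(a_0)\{C_k(a_0)-\tau\}+\widetilde O(k^{-2}). \tag{10}$$

Let $F=w(b)(\mathbf 1\{\psi\le\widehat\psi\}-\tau)$, extended by zero to $\gamma\ge0$. Apply Lemma S.2 to its positive and negative parts. The left side of (10) becomes
$$\int\mathbb E_\gamma\Big[\int F\,d\Pi\Big]\pi_{\rm sh}(\gamma)\,d\gamma. \tag{11}$$
Let $S$ be the set of shapes with $|b-a_0|\le\lambda$. Let $S'$ be the complement, in $(-1/2,\infty)$, of the shapes with $|b-a_0|\le2\lambda$. Then
$$\int_{S'}\mathbb E_\gamma\Pi(S)\,\pi_{\rm sh}\,d\gamma=\int_S\mathbb E_\gamma\Pi(S')\,\pi_{\rm sh}\,d\gamma=O(\lambda k^{-2}).$$
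Indeed, by Lemma S.2 both integrals equal $\int\mathbb E_\gamma[\Pi(S)\Pi(S')]\pi_{\rm sh}\,d\gamma$, and the bound follows from Lemma S.3. So $S'$ contributes $O(k^{-2})$ to (11).

For $|a-a_0|\le2\lambda$, use Lemma S.3 to replace $\Pi$ by $q$, and expand $w(b)=w(a+t/\sqrt k)$. The constant term has zero covariance with the indicator, which leaves
$$\mathbb E_a\int F\,d\Pi=-k^{-1/2}w'(a)\mathcal R_k(a)+\widetilde O(k^{-1}\lambda^{-3}).$$
Therefore
$$\varpi(a_0)\{C_k(a_0)-\tau\}=-k^{-1/2}\int w'\varpi\,\mathcal R_k\,da+\widetilde O(k^{-1+2\epsilon}). \tag{12}$$

Now insert Lemma S.6. After integration by parts, the term $\eta\varphi_\tau\varsigma$ contributes
$$k^{-1/2}\varphi_\tau(\varpi\eta\varsigma)'(a_0)+O(k^{-2}).$$
The ratio $\eta\varsigma/a^2$ equals $1+\gamma$ for the shape target and $\sqrt{1+2\gamma}$ for the quantile target. Since $d\gamma/da=a^{-2}$, we get $(\varpi\eta\varsigma)'(a_0)=\varpi(a_0)T$. If $a_0\ge3$, all remaining terms are $\widetilde O(k^{-1+2\epsilon})$. This proves the second assertion.

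If $a_0<3$, choose $\epsilon<\min\{\delta,(3-a_0)/4\}$. The remainders from (6) and (12) then contribute $o(r_k)$. The function $\mathcal J=\varpi\eta aI^{-a/2}J_\tau$ is Lipschitz near $a_0$, so
$$\begin{aligned}-\int w'\mathcal J\,k^{1-a/2}da&=\int w\,\big(\mathcal J'-\tfrac12L\mathcal J\big)k^{1-a/2}da\\&=k^{1-a_0/2}\big\{-\tfrac12L\,\mathcal J(a_0)+O(1)\big\}.\end{aligned}$$
Multiplying by $k^{-1/2}/\varpi(a_0)$ gives $-\kappa J_\tau(a_0)r_k\log k+O(r_k)$. ∎

*Proof of Corollaries 2.3 and 2.4.* Subtract the expansions at levels $1-\alpha/2$ and $\alpha/2$. The terms in $k^{-1/2}$ cancel, and $K>0$ by Proposition 2.1. This proves Corollary 2.3 and, by the triangle inequality, the lower bound in Corollary 2.4.

The two matching priors satisfy Condition 2 and give $T=0$ for their respective targets. Finally, every prior in the class satisfies
$$(1+\gamma_0)\sqrt{1+2\gamma_0}\;T_{\rm qu}-(1+2\gamma_0)T_{\rm sh}=-\gamma_0\ne0,$$
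so the two coefficients cannot both vanish. ∎
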